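# Equilibrium Aggregation Is Universal with One Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Aggregation encodes a set by running gradient descent on a sum of learned potentials. Bartunov, Fuchs and Lillicrap proved that it is universal on sets of $N$ scalars when its latent space has $N$ dimensions, and left open whether fewer suffice. We show that one dimension suffices, for every set size $N$ and every input dimension $d$. The potential can be smooth and convex, with gradient descent reaching an exact global minimizer in $Nd+2$ steps, whatever the target and the accuracy. With a non-convex potential, every global minimizer gives the right answer as well. For even $N$, the number $Nd+2$ is optimal over $d$-dimensional input spaces. The main tool is a superposition theorem for set functions with $Nd+1$ terms, about half as many as in Kolmogorov's theorem.

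## 1 Introduction

A network that reads a set $X=(x_1,\dots,x_N)$ must at some point reduce its $N$ elements to one vector in $\mathbb R^M$. Deep Sets (Zaheer et al., 2017) does this by summation and outputs $\rho(\sum_i f(x_i))$. For this model to approximate all continuous set functions, the latent dimension $M$ has to grow with the set. For scalar elements, $M=N$ is necessary and sufficient (Wagstaff et al., 2022). For elements of $[0,1]^d$, $M=2Nd+1$ is sufficient (Dym and Gortler, 2025) and $M\ge d(N-1)$ is necessary (Syed et al., 2026).

Bartunov et al. (2022) replace the sum by the solution of an optimization problem and call the result Equilibrium Aggregation. Their Theorem 1 states that it is universal for scalar elements when $M=N$. The proof makes the optimizer reproduce sum pooling, so it inherits the dimension of Deep Sets. We know of no later bound that improves on those obtained in this way.

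We lower the latent dimension from $N$ to $1$ and remove the restriction to scalars. Every gradient step consults the whole set again, and we show that a single real number can both address the next query and carry the partial answer. We also determine the cost in gradient steps. For even $N$ and worst-case input spaces, our bounds coincide when $M=1$ and differ by at most one step for every other $M$.

## 2 Equilibrium aggregation by gradient descent

A *potential* $F(x,y)$, with $y\in\mathbb R^M$, defines the energy
$$E(X,y)=\sum_{i=1}^N F(x_i,y).$$
As in the theorem of Bartunov et al., the regularizer is set to zero. The layer is specified as $\arg\min_y E(X,y)$ and computed by gradient descent from the origin:
$$y_0=0,\qquad y_{t+1}=y_t-\alpha\nabla_yE(X,y_t).\tag{1}$$
A decoder $\rho$ then turns the result into a prediction.

The output of the layer may therefore mean an iterate $y_T$, the minimizer that gradient descent finds, or an arbitrary global minimizer. Table 1 shows that one dimension suffices under each reading.

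| Result | Potential | Output that is decoded | $M$ |
|---|---|---|---|
| Bartunov et al., $d=1$ | quadratic | the global minimizer | $N$ |
| Theorem 1(a) | convex | $y_{Nd+2}$, which is a global minimizer | $1$ |
| Theorem 1(b) | strongly convex | $y_{Nd+2}$ | $1$ |
| Theorem 2 | non-convex | any global minimizer, or any $y_t$ with $t\ge Nd+2$ | $1$ |
| Theorem 4 | convex | $\lim_t y_t$, for any sufficiently small step size | $2$ |

*Table 1: Latent dimensions that suffice for universality.*

## 3 Universal Function Approximation on Sets

We fix integers $N,d\ge1$ and a non-empty compact input space $\mathcal X\subset\mathbb R^D$ of covering dimension at most $d$. Examples are $[0,1]^d$ and compact $d$-dimensional manifolds or polyhedra. The ambient dimension $D$ enters none of the bounds.

A *target* is a continuous permutation-invariant function $\psi:\mathcal X^N\to\mathbb R$. *Smooth* means $C^\infty$ on the ambient Euclidean space. Convexity and non-negativity of $F(x,\cdot)$ are asserted for $x\in\mathcal X$. We write $\|\cdot\|$ for the supremum norm and
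$$\langle g\rangle=\frac1N\sum_{i=1}^N g(x_i)$$
for the mean over the input set.

### 3.1 Universality with one latent dimension

**Theorem 1.** *Let $M=1$ and $T=Nd+2$, or more generally let $M,T$ be positive integers with $M(T-1)\ge Nd+1$. For every target $\psi$, accuracy $\varepsilon>0$ and step size $\alpha>0$, there are a smooth potential $F\ge0$ and an affine decoder $\rho$ such that*
$$|\rho(y_T)-\psi(X)|\le\varepsilon\qquad\text{for all }X\in\mathcal X^N.$$
*In addition, either one of the following can be arranged.*

*(a) $F$ is convex in $y$, $\alpha\nabla_y^2E\preceq\frac32I$, and $y_T$ is a global minimizer of $E(X,\cdot)$ for every $X$.*

*(b) For a prescribed $\eta\in(0,1)$, we have $(1-\eta)I\preceq2\alpha N\,\nabla_y^2F\preceq(1+\eta)I$.*

In both cases the step size lies in the usual stable range, so the energy never increases along (1). The proof rests on the following superposition formula.

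**Lemma 1.** *Let $L=Nd+1$. There are $f_1,\dots,f_L\in C(\mathcal X)$ such that every target can be written as*
$$\psi(X)=\sum_{j=1}^{L}\big\langle h_j(\cdot,u_j)\big\rangle,\qquad u_j=\langle f_j\rangle,\tag{2}$$
*with bounded continuous functions $h_j:\mathcal X\times\mathbb R\to\mathbb R$.*

We follow the scheme of Kolmogorov (1957) and Ostrand (1965), in the Baire category form of Kahane (1975). The new ingredient is the factor $1-n_j$ in (4) below. It takes the place of the majority vote for which those proofs need twice as many terms.

We use the covering theorem of Ostrand (1965, Theorem 1) in the following form. *If $L\ge d+1$, a compact metric space of dimension at most $d$ has $L$ finite families of open sets, of diameter as small as we like, such that the members of each family have pairwise disjoint closures and each point is left uncovered by at most $d$ families.*

**Proof of Lemma 1.** Write $H_{f,h}$ for the right-hand side of (2), and put $\theta=1/(4NL)$. For a target $e$ with $\|e\|=1$, let
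$$\mathcal G_e=\big\{f\in C(\mathcal X)^L:\ \|e-H_{f,h}\|<1-\theta/2\text{ for some continuous }h\text{ with all }\|h_j\|\le1\big\}.$$
This set is open, because each $h_j$ is uniformly continuous on compact sets. We show that it is dense.

*Inner functions.* Fix $f^0\in C(\mathcal X)^L$ and $\xi>0$. Take Ostrand's families so fine that each $f^0_j$ varies by less than $\xi$ on the closure of any member, and $e$ varies by less than $1/2$ on any product of $N$ members. Let $U_j$ be the union of the $j$th family. By the Tietze extension theorem, there is $f_j$ within $2\xi$ of $f_j^0$ that is constant on each member of this family, the constants being linearly independent over $\mathbb Q$.

On $U_j^N$, the mean $u_j=\langle f_j\rangle$ takes finitely many values, and its value determines how many elements lie in each member. For each such value $s$, pick $X'\in U_j^N$ attaining it and set $\sigma_j(s)=\operatorname{sign}e(X')$. Extend $\sigma_j$ to a continuous function $\mathbb R\to[-1,1]$. Since $e$ is permutation invariant,
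$$\sigma_j(u_j)=\operatorname{sign}e(X)\quad\text{whenever }X\in U_j^N\text{ and }|e(X)|\ge\tfrac12.\tag{3}$$

*Outer functions.* Let $\ell_j(x)=\min\{1,\operatorname{dist}(x,\mathcal X\setminus U_j)\}$. At most $d$ of these $L$ numbers vanish. Their $(d+1)$st smallest is thus a positive continuous function of $x$, with minimum $\ell>0$. Put $\beta_j=\max\{0,1-\ell_j/\ell\}$. Then $0\le\beta_j\le1$, $\beta_j=1$ outside $U_j$, and $\sum_j\beta_j\le d$.

Define $h_j(x,s)=\theta\,(1-N\beta_j(x))\,\sigma_j(s)$, so that $\|h_j\|\le\theta N\le1$. With $n_j=\sum_i\beta_j(x_i)$, we obtain
$$H_{f,h}(X)=\theta\sum_{j=1}^L(1-n_j)\,\sigma_j(u_j),\qquad \sum_j n_j\le Nd,\qquad\|H_{f,h}\|\le\tfrac14.\tag{4}$$

Suppose that $|e(X)|\ge1/2$. We claim that for every $j$,
$$\operatorname{sign}e(X)\cdot(1-n_j)\,\sigma_j(u_j)\ge1-n_j.$$
If $n_j<1$, all elements lie in $U_j$, and (3) gives equality. If $n_j\ge1$, the left side has absolute value at most $n_j-1$. This proves the claim.

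Summing over $j$ gives
$$\operatorname{sign}e(X)\cdot H_{f,h}(X)\ge\theta(L-Nd)=\theta.$$
Together with $\|H_{f,h}\|\le1/4$, this yields $|e(X)-H_{f,h}(X)|\le1-\theta$. If instead $|e(X)|<1/2$, the error is at most $3/4\le1-\theta$. Hence $f\in\mathcal G_e$, and $\mathcal G_e$ is dense.

*Iteration.* By Baire's theorem, some $f$ lies in $\mathcal G_e$ for all $e$ in a countable dense set of unit-norm targets. Fix this $f$. As $H_{f,h}$ is linear in $h$, every target $e$ admits $h$ with
$$\|h_j\|\le\|e\|,\qquad\|e-H_{f,h}\|\le(1-\theta/4)\|e\|.$$
Apply this to $\psi$ and then to the successive residuals. The resulting outer functions form uniformly convergent series, and their sums satisfy (2). ∎

**Proof of Theorem 1.** Approximate first the $f_j$ and then the $h_j$ in (2), uniformly on compact sets. At the cost of an error $\varepsilon/2$, we may assume that they are smooth and that each $h_j$ has compact support.

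Add zero terms until there are $M(T-1)$ terms, and assign $T-1$ of them to each latent coordinate. If $F$ and $\rho$ are sums over the coordinates, the coordinates evolve independently and the Hessian is diagonal. It therefore suffices to take $M=1$ and to approximate
$$H(X)=\sum_{t=1}^{T-1}\langle h_t(\cdot,u_t)\rangle$$
to arbitrary accuracy. Set $f_0=f_T=0$ and $h_0=0$. Write $F=V/(\alpha N)$, so that (1) becomes $y_{t+1}=y_t-\langle\partial_yV(\cdot,y_t)\rangle$.

*A clock.* Let $c_t=1-2^{-t}$ and $w=2^{-T}/10$. The intervals $J_t=[c_t-w,c_t+w]$, for $0\le t\le T$, are disjoint. For (b), take $V_0(y)=(y-1)^2/4$. For (a), take a smooth $V_0$ with $0\le V_0''\le3/2$ and
$$V_0'(y)=\tfrac12(y-1)\ \text{ for }y\le c_{T-1}+w,\qquad V_0(y)=0\ \text{ for }y\ge c_T-w.$$
Such a function exists because $V_0'$ has to rise by $9.5w$ over a gap of length $8w$, and $9.5/8<3/2$. In both cases, for $t<T$, we have $V_0''=1/2$ on $J_t$, and a step on $V_0$ sends $c_t+z\in J_t$ to $c_{t+1}+z/2$.

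*The potential.* Let $\chi$ be smooth, supported in $(-w,w)$ and equal to $1$ on $[-w/2,w/2]$. For small $\delta>0$, define
$$W_t(x,z)=-\frac{\delta}{2^{t+1}}\int_0^z\Big[f_{t+1}(x)-f_t(x)+\delta\,h_t\big(x,2^t\zeta/\delta\big)\Big]d\zeta,$$
$$V(x,y)=V_0(y)+\sum_{t=0}^{T-1}\chi(y-c_t)\,W_t(x,y-c_t).$$
On $\mathcal X\times[-w,w]$, both $W_t$ and $\partial_zW_t$ are $O(\delta)$. So is
$$\partial_z^2W_t=-\tfrac\delta2\,(\partial_sh_t)(x,2^tz/\delta).$$
Thus $\partial_y^2V=1/2+O(\delta)$ on $J_0,\dots,J_{T-1}$, and $\partial_y^2V=V_0''$ elsewhere. For small $\delta$, this gives convexity and the stated Hessian bounds. Also $V\ge0$, since $V(x,\cdot)$ is convex and vanishes together with its derivative at $y=1$.

*The trajectory.* Define $a_0=0$ and
$$a_{t+1}=a_t+\langle h_t(\cdot,u_t+\delta a_t)\rangle.$$
These numbers are bounded by $\sum_t\|h_t\|$, independently of $X$ and $\delta$. Take $\delta$ so small that $\delta|u_t+\delta a_t|<w/2$ for all $t$ and $X$. We claim that
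$$y_t=c_t+2^{-t}\delta\,(u_t+\delta a_t),\qquad0\le t\le T.\tag{5}$$
Both sides vanish at $t=0$. If (5) holds at some $t<T$, then $\chi=1$ near $y_t-c_t$, and
$$y_{t+1}=c_{t+1}+\frac{\delta}{2^{t+1}}\Big[(u_t+\delta a_t)+u_{t+1}-u_t+\delta\langle h_t(\cdot,u_t+\delta a_t)\rangle\Big].$$
This is (5) at $t+1$.

Since $u_T=0$, the affine decoder $\rho(y)=2^T\delta^{-2}(y-c_T)$ returns $\rho(y_T)=a_T$. The $h_t$ are Lipschitz, so $a_T=H(X)+O(\delta)$ uniformly in $X$. Finally, in case (a) we have $V=0$ on $J_T$, which contains $y_T$. Hence $y_T$ is a global minimizer. ∎

Equation (5) explains the mechanism. The latent variable holds the time at order $1$, the current query at order $\delta$, and the partial answer at order $\delta^2$. No digits are ever extracted: the query is removed by pooling it a second time and subtracting.

The potential can also be a neural network. One-hidden-layer tanh networks approximate a smooth function together with its first derivatives, uniformly on compact sets (Hornik, 1991). The first $T$ iterates change by a uniformly small amount under such a replacement, so the error bound of Theorem 1 persists, with $2\varepsilon$ in place of $\varepsilon$. Properties (a) and (b) refer to the smooth potential.

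### 3.2 Universality at every global minimizer

In Theorem 1(a) the energy has many minimizers, and the answer lies in which one gradient descent selects. In Theorem 1(b) the descent is stopped early. Without convexity, we can make the answer depend neither on the choice of minimizer nor on early stopping.

**Theorem 2.** *Let $M=1$, and let $\pi$ be any Borel probability measure on $\mathcal X^N$. For every target $\psi$ and all $\varepsilon,\alpha>0$, there are a smooth potential $F\ge0$ and an affine decoder $\rho$ with the following properties.*

1. *For every $X$, the energy attains its minimum, and every global minimizer $y$ satisfies $|\rho(y)-\psi(X)|\le\varepsilon$.*
2. *For every $X$ and every $t\ge Nd+2$, we have $|\rho(y_t)-\psi(X)|\le\varepsilon$.*
3. *For $X$ in a set of $\pi$-measure at least $1-\varepsilon$, the global minimizer is unique, the energy has positive second derivative there, and $y_t$ converges to it.*

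**Proof.** We dig finitely many wells into the flat part of the convex potential and steer gradient descent towards the deepest one.

*Prototypes.* Let $\varphi(x)$ list the monomials in $x$ of degree at most $N$, and let $v(X)=\langle\varphi\rangle$. This vector determines the first $N$ power sums of every linear projection of $X$, and hence determines $X$ up to permutation. By compactness, there is $\xi>0$ such that
$$|v(X)-v(X')|\le\xi\quad\Longrightarrow\quad|\psi(X)-\psi(X')|\le\varepsilon/4.$$
Choose finitely many $X^k$ whose images form a $\xi/8$-net of $v(\mathcal X^N)$. Choose $v_k$ within $\xi/8$ of $v(X^k)$, and put $q_k(X)=|v(X)-v_k|^2$. Then $\min_kq_k\le\xi^2/16$.

If the $v_k$ are drawn independently and uniformly from their balls, a tie among the $q_k(X)$ has probability zero for each $X$. By Fubini's theorem, we can fix the $v_k$ so that ties occur only on a $\pi$-null set. There is then $\gamma\in(0,\xi^2/8]$ such that the set $\Omega$, on which one $q_k$ lies at least $\gamma$ below all the others, has measure at least $1-\varepsilon$.

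Choose distinct numbers $m_k$ with $|m_k-\psi(X^k)|\le\varepsilon/4$, and define
$$\omega_k=\max\{0,\ \gamma+\min_lq_l-q_k\},\qquad\tilde\psi=\frac{\sum_k\omega_km_k}{\sum_k\omega_k}.$$
If $\omega_k(X)>0$, then $q_k(X)<\xi^2/4$, so $|v(X)-v(X^k)|<\xi$ and
$$|m_k-\psi(X)|\le\varepsilon/2.\tag{6}$$
Thus $\tilde\psi$ is a target within $\varepsilon/2$ of $\psi$. On $\Omega$ it equals the $m_k$ whose $q_k$ is smallest.

*Wells.* Choose $\lambda\in(0,\varepsilon/3]$ such that the intervals $[m_k-\lambda,m_k+\lambda]$ are disjoint. Apply the construction for Theorem 1(a) to $\tilde\psi$, with $T=Nd+2$ and accuracy $\lambda/2$, to obtain $V$ and $\rho$. We have $\rho(J_T)=[-\delta^{-2}/10,\delta^{-2}/10]$, and we take $\delta$ so small that this range contains all those intervals.

Let $b(s)=\exp(-s^2/(1-s^2))$ for $|s|<1$, and $b(s)=0$ otherwise. The bumps $b_k(y)=b((\rho(y)-m_k)/\lambda)$ have disjoint supports in $J_T$. Take $C>\max_{x\in\mathcal X,\,k}|\varphi(x)-v_k|^2$ and a small $\kappa>0$, and define $F\ge0$ by
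$$\alpha NF(x,y)=V(x,y)+\kappa C-\kappa\sum_kb_k(y)\big(C-|\varphi(x)-v_k|^2\big).$$
In $\alpha E(X,\cdot)$, well $k$ has the positive depth
$$\kappa\big(C-\langle|\varphi|^2\rangle+|v(X)|^2-q_k(X)\big).$$
Since $V\ge0$ everywhere and $V=0$ on $J_T$, the global minimizers are exactly the centers $\rho^{-1}(m_k)$ for which $q_k(X)$ is smallest. Property 1 follows from (6).

*Descent.* The iterates $y_0,\dots,y_{T-1}$ lie outside $J_T$, so the wells do not change $y_T$. For small $\kappa$, the update map is strictly increasing on $J_T$ for every $X$. It fixes the center of each well and every point of $J_T$ outside the open wells. It moves any other point towards the center of its well, without passing it. Hence $|\rho(y_t)-\rho(y_T)|\le\lambda$ for $t\ge T$. The total error is at most $\lambda+\lambda/2+\varepsilon/2\le\varepsilon$, which is property 2.

For $X\in\Omega$, the deepest well is unique and $y_T$ lies in its interior. The iterates converge monotonically to the only fixed point there, the center. As $b''(0)<0$, property 3 follows. ∎

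### 3.3 The number of steps is optimal

Let $K_{3,3}$ be the complete bipartite graph on $3+3$ vertices, viewed as a one-dimensional polyhedron.

**Theorem 3.** *Let $N\ge2$ and $n=\lfloor N/2\rfloor$. Consider either of two cases:*

*(a) $\mathcal X=[0,1]^d$ and $k=nd-1$;*

*(b) $\mathcal X$ is a disjoint union of $n$ copies of the $d$-dimensional polyhedron $(K_{3,3})^d$, and $k=2nd$.*

*There is a target $\psi$ with values in $[0,1]$ such that, if $MT\le k$, or if $M=1$ and $T\le k+1$, then*
$$\sup_X|\rho(y_T)-\psi(X)|\ge\tfrac12$$
*for every step size, every potential with $\nabla_yF$ jointly continuous, and every function $\rho$.*

Below these thresholds the layer does no better than the constant $1/2$.

**Proof.** Let $\mathcal X_1,\dots,\mathcal X_n$ be disjoint closed subcubes in case (a), and the $n$ copies in case (b). Their product $P$ is compact and connected. There is a compact set $\Delta\subset P\times P$, disjoint from the diagonal, such that
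$$\text{every continuous }\tau:P\to\mathbb R^k\text{ has }\tau(p)=\tau(q)\text{ for some }(p,q)\in\Delta.\tag{7}$$
In case (a), take the antipodal pairs of a $k$-sphere inside $P$ and apply the Borsuk–Ulam theorem. In case (b), $P=(K_{3,3})^{nd}$, and (7) is Lemma 2 in Appendix A.

For $p,q\in P$, let $X(p,q)=(p_1,\dots,p_n,q_1,\dots,q_n)$, with one fixed element appended if $N$ is odd. Let $S_0$ consist of all permutations of the inputs $X(p,p)$ with $p\in P$. Let $S_1$ consist of all permutations of the inputs $X(p,q)$ with $(p,q)\in\Delta$. These compact sets are disjoint, because the $\mathcal X_i$ are disjoint and $\Delta$ misses the diagonal. Hence
$$\psi(X)=\frac{\operatorname{dist}(X,S_0)}{\operatorname{dist}(X,S_0)+\operatorname{dist}(X,S_1)}$$
is a target equal to $0$ on $S_0$ and to $1$ on $S_1$.

Write $y_t(p,q)$ for the iterates on $X(p,q)$. They are continuous in $(p,q)$. Additivity of the energy gives
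$$E(X(p,q),\cdot)=\tfrac12E(X(p,p),\cdot)+\tfrac12E(X(q,q),\cdot).$$
By induction, if the runs on $X(p,p)$ and $X(q,q)$ agree through step $t$, then the run on $X(p,q)$ agrees with them through step $t$, and
$$y_{t+1}(p,q)=\tfrac12y_{t+1}(p,p)+\tfrac12y_{t+1}(q,q).\tag{8}$$

If $MT\le k$, apply (7) to $\tau(p)=(y_1(p,p),\dots,y_T(p,p))$, padded with zeros. This gives $(p,q)\in\Delta$ with $y_T(p,q)=y_T(p,p)$.

If $M=1$ and $T\le k+1$, apply (7) to the first $T-1$ iterates only. The set $\{y_T(r,r):r\in P\}$ is an interval, since $P$ is connected. By (8), it contains $y_T(p,q)$.

In both cases, an input in $S_0$ and an input in $S_1$ have the same encoding. The decoder errs by at least $1/2$ on one of them. ∎

Theorems 1 and 3(b) combine as follows.

**Corollary.** *Let $N$ be even, and let $T^*(M)$ be the least number of steps for which $\rho(y_T)$, with $M$ latent dimensions, is universal on every input space of dimension at most $d$. Then*
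$$T^*(1)=Nd+2,\qquad\Big\lceil\frac{Nd+1}{M}\Big\rceil\le T^*(M)\le\Big\lceil\frac{Nd+1}{M}\Big\rceil+1.$$

In particular, for even $N$, the number of terms in Lemma 1 cannot be reduced in general.

### 3.4 Comparison to Deep Sets

Deep Sets needs at least $N$ latent dimensions for scalars and at least $d(N-1)$ on $[0,1]^d$. Equilibrium Aggregation needs one, so the gap between the two models is unbounded.

One can also count all scalars pooled during a forward pass, which is $MT$. Theorem 1 uses $Nd+2$. For scalar inputs this is two more than Deep Sets. For $d\ge2$ it is about half of the general upper bound $2Nd+1$ of Dym and Gortler (2025).

Unlike the potential of Bartunov et al., ours depends on the target. This is unavoidable. A continuous encoder that serves all targets on $[0,1]^d$ must be injective up to permutation, which forces $M\ge Nd$ (Syed et al., 2026).

## 4 Related Work

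### 4.1 Aggregation functions

The closest result is Theorem 1 of Bartunov et al. (2022). Repeated pooling conditioned on an evolving state also appears in the recurrent aggregations of Soelch et al. (2019) and the recurrent Deep Sets of Li and Yang (2026). Li et al. (2022) prove universality of deep residual invariant networks of fixed width, whose state grows with the set. Bhattacharyya (2026) studies stacked Deep Sets with Boolean inputs and noisy sums, and derives lower bounds from communication complexity.

Theorem 3 follows Wagstaff et al. (2022) and Syed et al. (2026) in forcing a collision between two separated compact sets by a topological argument. Its averaging step is a version of the convexity of level sets used in property elicitation (Frongillo and Kash, 2021). Selecting a prototype by a mean squared distance, as in Theorem 2, is also standard in that field (Lambert and Shoham, 2009).

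### 4.2 Optimization-based models

Gradient descent on suitably designed objectives in many variables can emulate learning algorithms and general computations (Finn and Levine, 2018; Chatziafratis et al., 2019; Abbe and Sandon, 2020; Welper, 2020). Here there is one variable, the objective may be convex, and the data enter only through a sum.

Adding a quantity to a register, using it and subtracting it again is an idea from reversible and bounded-register computation (Bennett, 1973; Ben-Or and Cleve, 1992). Accumulating a wide sum one term at a time is familiar from deep narrow networks (Kidger and Lyons, 2020).

### 4.3 Superposition theorems

Kolmogorov (1957) and Ostrand (1965) represent continuous functions on $\mathcal X^N$ with $2Nd+1$ univariate outer functions. Sternfeld (1985) showed that, with fixed inner functions, $2m+1$ terms are necessary on a compact metric space of dimension $m\ge2$. Lemma 1 is not subject to this bound, because its outer functions also see one element before being averaged. A gradient step provides exactly this access.

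## 5 Discussion and Conclusion

The latent dimension needed for universality of Equilibrium Aggregation is one. The bottleneck of sum pooling reappears as a constraint on the product of latent dimension and number of gradient steps.

Our results concern expressive power in exact arithmetic. The answer in (5) is stored at scale $2^{-T}\delta^2$, and we give no bounds on numerical precision, network size or trainability.

The step count is sharp for even $N$ over all $d$-dimensional input spaces. On the cube itself, with $M=1$, we have shown only that the optimum lies between $d\lfloor N/2\rfloor+1$ and $Nd+2$. Its exact value remains open.

## Appendix A: Coincidences on products of graphs

The following lemma is a form of the solution to Menger's problem by Ummel (1978), for $m=2$, and Skopenkov (2003), for all $m$. We include a proof of the version for continuous maps that we need.

Let $G=K_{3,3}$, and let $\Delta_1\subset G\times G$ be the union of all products of two disjoint closed edges. Let $\Delta_m\subset G^m\times G^m$ consist of the pairs $(p,q)$ with $(p_i,q_i)\in\Delta_1$ for some $i$. It is compact and misses the diagonal.

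**Lemma 2.** *Every continuous $\tau:G^m\to\mathbb R^{2m}$ has $\tau(p)=\tau(q)$ for some $(p,q)\in\Delta_m$.*

**Proof.** All chains and homology groups have coefficients in $\mathbb Z/2$. Name the vertices $A_1,A_2,A_3,B_1,B_2,B_3$, and let $e_{ij}$ be the edge $A_iB_j$. Consider the $2$-chain in $\Delta_1$ given by
$$\sum_{(i,i')\in\{(1,3),(2,3),(2,1)\}}\ \sum_{j\ne l}e_{ij}\times e_{i'l}.$$
In its boundary, the cells $A_i\times e_{i'l}$ and $e_{ij}\times A_{i'}$ cancel in pairs. Among the remaining cells, those with $i'=3$ in $B_j\times e_{i'l}$ and those with $i=2$ in $e_{ij}\times B_l$ also cancel. The boundary is therefore
$$\Gamma=\sum_{j\ne l}\big(B_j\times e_{1l}+e_{1j}\times B_l\big).$$
This is a loop of twelve edges. It consists of the path
$$(B_1,B_2),\ (B_1,A_1),\ (B_1,B_3),\ (A_1,B_3),\ (B_2,B_3),\ (B_2,A_1),\ (B_2,B_1)$$
followed by its image under the swap of the two factors.

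Parametrize $\Gamma$ by $g:S^1\to\Delta_1$ so that $g(-z)$ is the swap of $g(z)$. Both coordinates of $g$ stay in the star of $A_1$. Contracting this star extends $g$ to the disc $Q$, with the same symmetry.

The class $c=g_*[Q,\partial Q]\in H_2(G^2,\Delta_1)$ has boundary $[\Gamma]=0$. By exactness, it is the image of a class $\bar c\in H_2(G^2)$. After reordering factors, we have a product map
$$g^m:(Q^m,\partial(Q^m))\to(G^m\times G^m,\Delta_m).$$
It sends the fundamental class to the cross product $c\times\dots\times c$. By naturality, this is the image of the absolute class $\bar c\times\dots\times\bar c$, so its boundary vanishes. That is,
$$g^m_*[\partial(Q^m)]=0\quad\text{in }H_{2m-1}(\Delta_m).$$

If the lemma failed, $(p,q)\mapsto(\tau(p)-\tau(q))/|\tau(p)-\tau(q)|$ would map $\Delta_m$ continuously to $S^{2m-1}$. Composing with $g^m$ would give an odd map $\partial(Q^m)\cong S^{2m-1}\to S^{2m-1}$ of even degree. But an odd self-map of a sphere has odd degree, by Borsuk's theorem (Hatcher, 2002, Proposition 2B.6). ∎

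## Appendix B: Universality without a matched step size

In Theorem 1 the potential is scaled to the step size. With a second latent dimension, one convex potential serves all small step sizes.

**Theorem 4.** *Let $M=2$. For every target $\psi$ and every $\varepsilon>0$, there are a smooth potential $F\ge0$ that is convex in $y$, a linear decoder $\rho$, and $\alpha_0>0$ with the following property. For all $\alpha\in(0,\alpha_0]$ and all $X$, the iterates (1) converge to a global minimizer $y_\infty$, and $|\rho(y_\infty)-\psi(X)|\le\varepsilon$.*

**Proof.** Take smooth $f_j$ and smooth compactly supported $h_j$ such that $H=\sum_j\langle h_j(\cdot,u_j)\rangle$ is within $\varepsilon/2$ of $\psi$. Use polar coordinates $(r,\vartheta)$ about the point $(-4,0)$, so that the descent starts at $r=4$, $\vartheta=0$. The radius will serve as the clock.

*The potential.* Let $\Phi$ be smooth, with $\Phi=0$ on $(-\infty,1]$ and $\Phi''>0$ on $(1,\infty)$. Then $\Phi(r)$ is smooth and convex in $y$. Its Hessian has eigenvalues $\Phi''$ and $\Phi'/r$, so it is uniformly positive definite on the annulus $2\le r\le3$.

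Choose disjoint closed intervals $I_j\subset(2,3)$ of positive length. Let $f(x,r)$ be smooth, equal to $f_j(x)$ for $r\in I_j$, and zero for $r$ outside a compact subset of $(2,3)$. Let $h(x,r,s)=\sum_jg_j(r)h_j(x,s)$, where $g_j$ is smooth, is supported in $I_j$ and has integral $1$. Let $\chi$ be smooth, supported in $(-1,1)$ and equal to $1$ near $0$. Define
$$W=\delta\,\chi(\vartheta)\,r^2\Phi'(r)\int_0^\vartheta\big[\partial_rf(x,r)-\delta\,h(x,r,\zeta/\delta)\big]d\zeta,\qquad F=\frac{\Phi(r)+W}{N}.$$
The function $W$ is supported in the annulus, and its $y$-derivatives of order at most two are $O(\delta)$. So $F$ is convex for small $\delta$. It vanishes on the disc $r\le1$. Hence $F\ge0$, and this disc consists of global minimizers.

*Gradient flow.* The flow of the energy is
$$\dot r=-\Phi'(r)-\langle\partial_rW\rangle,\qquad\dot\vartheta=-r^{-2}\langle\partial_\vartheta W\rangle.$$
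For small $\delta$, the derivative $\dot r$ is negative and bounded away from zero on $3/2\le r\le4$. We may therefore use $r$ as the independent variable. There is also a time $t^*$ at which $1<r\le3/2$ for every $X$.

Along the flow, $d\vartheta/dr=O(\delta)$ and thus $\vartheta=O(\delta)$. It follows that $\chi(\vartheta)=1$ and $\partial_rW=O(\delta|\vartheta|)=O(\delta^2)$. With $s=\vartheta/\delta$ and $u(r)=\langle f(\cdot,r)\rangle$, we get
$$\frac{ds}{dr}=u'(r)-\delta\langle h(\cdot,r,s)\rangle+O(\delta^2),\qquad s(3)=u(3)=u(2)=0.$$
Integrating once gives $s=u+O(\delta)$. Substituting this back and integrating from $3$ to $2$ gives
$$s(2)=\delta\int_2^3\langle h(\cdot,r,u(r))\rangle\,dr+O(\delta^2)=\delta H(X)+O(\delta^2).$$
For $r\le2$ the angle is constant. Its final value is $\vartheta^*=\delta^2H(X)+O(\delta^3)$, uniformly in $X$. Fix $\delta$ so small that $|\delta^{-2}\sin\vartheta^*-H(X)|\le\varepsilon/4$ for all $X$.

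*Discrete steps.* The iteration (1) is Euler's method for this flow. On compact sets, the vector field is bounded and Lipschitz uniformly in $X$. Hence $y_{\lceil t^*/\alpha\rceil}$ converges to the position of the flow at time $t^*$ as $\alpha\to0$, uniformly in $X$. By compactness, for all small $\alpha$ this iterate has $1<r<2$, and its angle is within $\delta^2\varepsilon/4$ of $\vartheta^*$.

Later steps preserve the angle and send $r$ to $r-\alpha\Phi'(r)$. If $\alpha\max_{[1,2]}\Phi''\le1$, the radius decreases to $1$. The limit is a global minimizer whose second Cartesian coordinate is $\sin\vartheta$. Let $\rho$ be this coordinate divided by $\delta^2$. The total error is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4=\varepsilon$. ∎
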